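# The Radius of Attraction of the Global Minima of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close each neuron must start to its target for gradient descent to recover a teacher network $x\mapsto\sum_{i=1}^k\max\{0,v_i\cdot x\}$ with orthonormal $v_i$ and Gaussian inputs. The answer is $\Theta(1/\sqrt k)$, both for a student of width $k$ and for a student that is wider by any fixed factor. Our main result is a construction. For any set of $p\le ck$ neurons, we give an initialization in which these neurons equal their targets and all others are within $O(\sqrt{p/k})$ of theirs. From this point, and from a ball of constant radius around it, gradient descent reverses the chosen neurons and converges to a non-global minimum of loss $\Theta(p/k)$. The landscape near the teacher does not reveal this failure: the Polyak–Łojasiewicz condition holds up to a constant distance per neuron. We also show that convexity holds up to distance $\Theta(1/k)$, and one-point strong convexity up to distance $\Theta(1/\sqrt k)$.

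## 1 Introduction

Many recovery guarantees for neural networks have two stages. The first places every neuron near a target, and the second shows that gradient descent finishes the job. The accuracy required of the first stage usually grows with the width of the network. In this paper we ask whether this is necessary.

We work with the teacher-student objective

$$F(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{j=1}^n[w_j\cdot x]_+-\sum_{i=1}^k[v_i\cdot x]_+\Big)^2\Big],\tag{1}$$

where $v_1,\dots,v_k$ are orthonormal and $n\ge k$. Safran, Yehudai and Shamir [1] studied $F$ near a global minimum $\tilde W$, using the neighborhoods

$$\mathcal U_\epsilon(\tilde W)=\{W:\ |w_j-\tilde w_j|\le\epsilon\text{ for all }j\}.$$

For $n=k$ they proved strong convexity in a neighborhood of unspecified size. For $n>k$ they showed that convexity, one-point strong convexity and the Polyak–Łojasiewicz (PL) condition all fail, and they analyzed a perturbed gradient method under a conjectured curvature bound. Their work leaves open how large $\epsilon$ can be:

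> *If every neuron starts within $\epsilon$ of its target, how small must $\epsilon$ be for gradient descent to reach a global minimum? Can it be independent of $k$?*

Our contributions are the following.

- For $n=k$, the three properties above hold on three different scales: $1/k$ for convexity, $1/\sqrt k$ for one-point strong convexity, and a constant for the PL condition (Thm. 1). Under mild over-parameterization there is still no non-global critical point within a constant distance per neuron (Thm. 2).
- Nevertheless, gradient descent can fail from distance $O(1/\sqrt k)$. From any small distance $\epsilon$ above this threshold, it can reverse any prescribed set of $\Theta(\epsilon^2k)$ neurons and converge to a local minimum of loss $\Theta(\epsilon^2)$ (Thm. 3).
- Plain gradient descent succeeds from distance $\Omega(1/\sqrt k)$ under over-parameterization by any fixed factor (Thm. 4). The threshold is therefore tight up to constants (Corollary 1).

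Sec. 2 fixes the setting. Sec. 3 treats the landscape, and Sec. 4 treats gradient descent. Complete proofs appear in the appendices.

### 1.1 Related Work

**Local convergence.** Zhong et al. [2] combine a tensor initialization with strong convexity in a ball whose radius is inverse polynomial in $k$. The closest work to ours is that of Li and Yuan [3]. For $n=k=d$, they prove convergence from a spectral-norm ball of constant radius, which contains a neighborhood $\mathcal U_{c/\sqrt k}$. The case $n=k$ of Thm. 4 and the positive halves of Thm. 1(a,b) are close to their results. We also borrow from them the linearization in Lemma 1(b), and the idea of tracking the sum of the neurons and the sum of their norms (Lemmas 6 and 7). Thm. 3 shows that the per-neuron radius implied by [3] is optimal. We know of no earlier upper bound on this radius that tends to zero with $k$.

**Over-parameterization.** Zhou, Ge and Jin [4] prove convergence at any width once the loss is inverse polynomial in $k$. They allow non-orthogonal teachers, but use the absolute value activation, under which reversing a neuron has no effect. Our Lemma 3 uses their decomposition of a cluster into an average neuron and a remainder. Xu and Du [5] determine the convergence rate for $k=1$.

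**Non-global minima.** Safran and Shamir [6] gave a computer-assisted proof that Eq. (1) has non-global minima. Arjevani and Field [7] analyze infinite families of them. Huang, Loureiro and Sarao Mannelli [8] describe families indexed by the number of reversed neurons, and reach them numerically from random initializations. Our trajectories end at minima of this kind. What is new is a proof that their basins come within vanishing per-neuron distance of the teacher.

## 2 Preliminaries

**Terminology and Notation.** The matrices $W$ and $V$ have rows $w_j$ and $v_i$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Let $\bar w=w/|w|$, $a_j=|w_j|$ and $u_j=\bar w_j$, and let $U$ have rows $u_j$. Let $P=\mathbf 1\mathbf 1^\top/n$ and $\beta=\pi/2-1=0.5707\ldots$. The letters $c,C$ denote positive constants that may change between occurrences. They never depend on $k,n,d$ or the step size.

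**Setting.** We assume $d\ge k$. Gradient descent is the iteration $W_{t+1}=W_t-\eta\nabla F(W_t)$. We allow every step size $0<\eta\le7/n$. This is most of the stable range, since the Hessian at a differentiable global minimum has an eigenvalue of at least $n/4$. In the proofs we use $L=2\pi F$ and $\tau=\eta/(2\pi)$, so that a step equals $-\tau\nabla L$.

We use two facts from [1, Lemma 1 and Thm. 1]. First, $F$ is $C^2$ wherever no neuron vanishes. Second, every global minimum has the form $\tilde w_j=\alpha_jv_{i(j)}$, where $\alpha_j\ge0$ and the $\alpha_j$ sum to one over each cluster $I_i=\{j:i(j)=i\}$. We call a global minimum **$m$-regular** if all $\alpha_j\ge1/m$. In that case $|I_i|\le m$ and $n\le mk$.

**Basic Properties of the Objective Function.** Define

$$\ell=\sum_jw_j-\sum_iv_i,\qquad \mu=\sum_ja_j-k,\qquad R(x)=\sum_j|w_j\cdot x|-\sum_i|v_i\cdot x|.$$

The residual in Eq. (1) is $\frac12(\ell\cdot x+R)$, where $R$ is even and $\mathbb ER=\sqrt{2/\pi}\,\mu$. With $\Phi=\frac\pi4\operatorname{Var}R$ and $\Psi=\nabla\Phi$, we obtain

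$$L=\tfrac\pi4|\ell|^2+\tfrac12\mu^2+\Phi,\qquad \nabla L=\tfrac\pi2\mathbf 1\ell^\top+\mu U+\Psi,\tag{2}$$

$$\nabla^2L[Z,Z]=\tfrac\pi2|Z^\top\mathbf 1|^2+\langle U,Z\rangle^2+\mu\sum_j\frac{|Z_j|^2-(Z_j\cdot u_j)^2}{a_j}+\nabla^2\Phi[Z,Z].\tag{3}$$

Set

$$f_1(t)=\arcsin t-t,\qquad f_2(t)=1-\sqrt{1-t^2}-t^2/2,\qquad \chi(t)=tf_1(t)-f_2(t).$$

Then $\chi'=f_1$, $\chi(t)=O(t^4)$ and $0\le\chi\le\beta-\frac12$. For unit vectors $u,u'$ with inner product $t$, the arc-cosine formula [9] reads $\operatorname{Cov}(|u\cdot x|,|u'\cdot x|)=(t^2+2\chi(t))/\pi$. Hence

$$\Phi=\tfrac14\|Q\|_F^2+\tfrac12\sum_{w,w'}\pm|w||w'|\,\chi(\bar w\cdot\bar w'),\qquad Q=\sum_ja_ju_ju_j^\top-\sum_iv_iv_i^\top.\tag{4}$$

The sum runs over ordered pairs of student or teacher neurons, with a minus sign for mixed pairs. Let $\psi(w,w')=f_1(t)w'-f_2(t)|w'|\bar w$, where $t=\bar w\cdot\bar w'$. The rows of $\Psi$ are then

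$$\Psi_j=Qu_j-\tfrac12(u_j^\top Qu_j)u_j+\sum_{l=1}^n\psi(w_j,w_l)-\sum_{i=1}^k\psi(w_j,v_i).\tag{5}$$

The terms involving $\ell$ and $\mu$ have curvature of order $n$. The next lemma, proved in Appendix A, shows that $\Phi$ has bounded curvature on

$$\mathcal D_M=\{W:\ \|W\|\le M,\ a_j\ge1/M\text{ for all }j\}.$$

**Lemma 1.**

*(a) On $\mathcal D_M$, the map $\Psi$ is bounded by $C_M$ and is $C_M$-Lipschitz, both in the spectral norm. Moreover, $-C_MI\preceq\nabla^2\Phi\preceq C_MI$.*

*(b) Let $n=k$, let $S$ have rows $s_i\in\{v_i,-v_i\}$, and let $G$ have rows $g_i$, with $\|G\|\le\delta\le c$. Put $\Lambda=\operatorname{diag}(g_i\cdot s_i)$. Then $\nabla^2\Phi(S+G)\succeq\frac12I$, and in the spectral norm*

$$\Psi(S+G)=\tfrac\pi2G+SG^\top S-2\Lambda S+O(\delta^2).$$

## 3 Effects of the Teacher's Width on the Local Geometry

### 3.1 Exact Parameterization

**Theorem 1.** *There are absolute constants $c,C$ such that the following hold for $n=k\ge C$.*

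*(a) We have $\nabla^2F\succeq cI$ on $\mathcal U_{c/k}(V)$, but $\nabla^2F$ has a negative eigenvalue somewhere in $\mathcal U_{C/k}(V)$.*

*(b) We have $\langle\nabla F(W),W-V\rangle\ge c\|W-V\|_F^2$ on $\mathcal U_{c/\sqrt k}(V)$, but the left-hand side is negative somewhere in $\mathcal U_{C/\sqrt k}(V)$.*

*(c) We have $\|\nabla F\|_F^2\ge cF$ on $\mathcal U_c(V)$.*

Part (a) gives the size of the neighborhood in [1, Thm. 2]. Both negative statements come from the term $\mu U$ in Eq. (2), through which small errors in $k$ different norms add up. For (c), we test the gradient against a direction chosen so that this term contributes exactly $\mu^2$.

### 3.2 Over-Parameterization

The PL condition fails when $n>k$ [1, Thm. 5]. However, the same test direction still excludes non-global critical points.

**Theorem 2.** *For every $m$ there is $c_m>0$ such that, if $\tilde W$ is an $m$-regular global minimum, then every critical point in $\mathcal U_{c_m}(\tilde W)$ is a global minimum.*

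Both theorems are proved in Appendix B.

## 4 Effects of the Teacher's Width on Gradient Descent

### 4.1 Small Errors Can Reverse a Correct Neuron

Thm. 1(c) and Thm. 2 suggest that a constant accuracy per neuron should suffice. Our main result shows that it does not.

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $n=k$, and let $J\subseteq[k]$ have size $p$ with $1\le p\le ck$. Let $S$ be obtained from $V$ by negating the rows in $J$. Then there is a point*

$$W^\circ\in\mathcal U_{C\sqrt{p/k}}(V),\qquad w^\circ_j=v_j\ \text{ for all }j\in J,$$

*such that for every $W_0$ with $\|W_0-W^\circ\|\le c$ and every $0<\eta\le7/k$, gradient descent from $W_0$ converges to a local minimum $W^\dagger$ satisfying*

$$\nabla^2F(W^\dagger)\succeq cI,\qquad\|W^\dagger-S\|_F\le C\sqrt{p/k},\qquad cp/k\le F(W^\dagger)\le Cp/k.$$

With $p=1$, gradient descent fails from distance $O(1/\sqrt k)$ per neuron. For a fixed small $\epsilon$ and large $k$, we may take $p=\Theta(\epsilon^2k)$. Then $\mathcal U_\epsilon(V)$ meets the basins of exponentially many minima whose loss does not vanish with $k$.

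The failure also survives a random perturbation of the starting point. Adding independent $\mathcal N(0,\sigma^2I/d)$ noise to the neurons changes $W^\circ$ by at most $3\sigma$ in spectral norm with high probability, so $\sigma$ may be a small constant.

The idea of the construction is as follows. We give each neuron $w$ in $J$, with target $v$, a group of $b\approx k/p$ helper neurons. Choose balanced signs $\sigma_i$ and let $\zeta=b^{-1/2}\sum_i\sigma_iv_i$, summing over the helpers. Place the helpers at

$$w_i=v_i+b^{-1/2}\sigma_i(y-\zeta),\qquad y\in\operatorname{span}(v,\zeta).$$

Each helper moves by only $O(b^{-1/2})$, but together they contribute about $yy^\top-\zeta\zeta^\top$ to $Q$. They therefore act like a single quadratic neuron $y$ with target $\zeta$, and we may initialize $y$ anywhere in the plane.

Take coordinates in which $v=(1,0)$ and $\zeta=(0,1)$. Write $a=|w|$, $u=\bar w$ and $Q_0=auu^\top+yy^\top-I_2$. We show that gradient descent follows the system

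$$\begin{aligned}\dot w&=-Q_0u+\tfrac12(u^\top Q_0u)u-\psi(w,w)+\psi(w,v),\\ \dot y&=-Q_0y-\beta(y-\zeta).\end{aligned}\tag{6}$$

We start with $w=v$, and with $y$ long and almost parallel to $v$. The term $Q_0$ makes the two vectors repel, so $w$ quickly turns by about a right angle. Then $y$ shrinks and turns toward its own target $\zeta$. This pushes $w$ through a second right angle, to $-v$. The proof, in Appendix C, uses no numerical simulation.

### 4.2 A Matching Guarantee Under Mild Over-Parameterization

**Theorem 4.** *For every $m$ there are $c_m,C_m$ such that the following holds for $k\ge C_m$. Let $\tilde W$ be an $m$-regular global minimum, and suppose $\|W_0-\tilde W\|_F\le c_m$. Then gradient descent with $0<\eta\le7/n$ converges to a global minimum, and $F(W_t)\le C_m/(\eta t)$.*

Unlike the approach of [1, Sec. 3.5], this requires neither added noise nor a conjecture.

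Define the *radius of attraction* of $\tilde W$ as the supremum of all $\epsilon$ such that gradient descent converges to a global minimum from every point of $\mathcal U_\epsilon(\tilde W)$.

**Corollary 1.** *Let $n=mk$, $k\ge C_m$ and $0<\eta\le7/n$. Let $\tilde W$ consist of $m$ copies of each $v_i/m$. Its radius of attraction lies between $c_m/\sqrt k$ and $C/(m\sqrt k)$.*

Both statements are proved in Appendix D.

**Remark 1.** We have not optimized the constants, and the proof of Thm. 3 requires a very large $k$. For $m\ge2$, our bad initializations have identical neurons within each cluster. We do not claim that they form an open set, or that their limits are local minima of the wider network.

# Appendices

## A Proofs from Sec. 2

### A.1 Proof of Lemma 1

All Lipschitz bounds in this proof refer to the spectral norm.

**(a)** On $\mathcal D_M$, the matrices $\operatorname{diag}(a_j)$, $U$ and $Q=U^\top W-V^\top V$ are bounded and Lipschitz. Hence so is $UQ-\frac12\operatorname{Diag}(UQU^\top)U$, where $\operatorname{Diag}$ keeps the diagonal of a matrix. This covers the first two terms of Eq. (5).

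The third term is $f_1[T]W-\operatorname{diag}(f_2[T]a)U$, where $T=UU^\top$ and the $f_i$ act entrywise. In terms of $\vartheta=\arcsin t$,

$$f_1=\vartheta-\sin\vartheta,\qquad f_2=\tfrac12(1-\cos\vartheta)^2.$$

These functions and their $\vartheta$-derivatives are at most $t^2$ in absolute value. Also, $\pi/2-\vartheta$ is the angle between two neurons, so it changes by $O(\|W-W'\|)$ when $W$ is replaced by $W'$. Therefore

$$|f_i(T_{jl})|\le T_{jl}^2,\qquad|f_i(T_{jl})-f_i(T'_{jl})|\le C_M\big(T_{jl}^2+(T'_{jl})^2\big)\|W-W'\|.$$

The row and column sums of $(T_{jl}^2)$ are at most $\|U\|^2$. A matrix whose absolute row and column sums are at most $A$ has spectral norm at most $A$. So the third term is bounded and Lipschitz. The fourth is treated in the same way with $T=UV^\top$.

Finally, $\nabla^2\Phi$ is self-adjoint, and its eigenvalues are bounded in absolute value by the local Lipschitz constant of $\Psi$ in any norm. Applying the above on $\mathcal D_{2M}$ gives the Hessian bound.

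**(b)** Replacing $V$ by $S$ does not change $\Phi$, so we treat $S$ as the teacher. In particular, $\Phi(S)=0$ and $\Psi(S)=0$. Let $\mathcal AG=\frac\pi2G+SG^\top S-2\Lambda S$. We show that $\Psi(S+G)-\mathcal AG$ is $O(\delta)$-Lipschitz on $\{\|G\|\le\delta\}$.

The first two terms of Eq. (5) are built from sums, products, transposes, diagonal parts and $\operatorname{Diag}(WW^\top)^{-1/2}$. They therefore have bounded second derivatives. To first order,

$$U=S+G-\Lambda S,\qquad Q=S^\top G+G^\top S-S^\top\Lambda S,$$

so these terms linearize to $G+SG^\top S-\frac32\Lambda S$.

The terms with $l\ne j$ or $i\ne j$ are $O(\delta^2)$-Lipschitz by the argument in (a). Indeed, the squared off-diagonal entries of $UU^\top$ and $US^\top$ have row and column sums $O(\delta^2)$.

For the remaining terms, let $\theta$ be the angle between $w=w_j$ and $s=s_j$, and let $u=u_j$. Direct substitution gives

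$$\begin{aligned}\psi(w,w)-\psi(w,s)={}&\beta(w-s)-\tfrac12(w-u)+\theta(s-u)\\&-(1-\cos\theta)s+(\theta-\sin\theta+\tfrac12\sin^2\theta)u.\end{aligned}\tag{7}$$

Stacked over $j$, the first two terms have bounded second derivatives and linearize to $\beta G-\frac12\Lambda S$. The last three are $O(\delta)$-Lipschitz, because $\operatorname{diag}(\theta_j)$ and $S-U$ have norm $O(\delta)$ and are $O(1)$-Lipschitz. The linearizations add up to $\mathcal AG$, as required.

This proves the expansion. It also shows that the eigenvalues of the self-adjoint operator $\nabla^2\Phi-\mathcal A$ are $O(\delta)$. With $G_{ij}=g_i\cdot s_j$,

$$\langle\mathcal AG,G\rangle=\tfrac\pi2\|G\|_F^2+\sum_{i\ne j}G_{ij}G_{ji}-\sum_iG_{ii}^2\ge\beta\|G\|_F^2.$$

Since $\beta>\frac12$, the Hessian bound follows. ∎

### A.2 A Descent Lemma

**Lemma 2.** *Let $n\ge C_M$ and $\eta\le7/n$. A gradient step whose segment lies in $\mathcal D_M\cap\{\mu\le\sqrt n\}$ decreases $L$ by at least $\frac\tau{10}\|\nabla L\|_F^2$.*

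*Proof.* We have $|Z^\top\mathbf 1|^2=n\|PZ\|_F^2$ and

$$|\langle U,Z\rangle|\le\|U\|\,\|PZ\|_F+\sqrt n\,\|(I-P)Z\|_F.$$

By Eq. (3) and Lemma 1(a), $\nabla^2L\preceq(\frac\pi2n+C_M\sqrt n)I$ on the segment. Since $\frac\pi2n\tau\le\frac74$, we get $\tau\nabla^2L\preceq\frac95I$ for large $n$. Taylor's theorem gives the claim. ∎

## B Proofs from Sec. 3

In this appendix, constants may depend on $m$. Let $\tilde W$ be $m$-regular, and let $W\in\mathcal U_\epsilon(\tilde W)$ for a sufficiently small $\epsilon=c_m$. Let $G=W-\tilde W$, with rows $g_j$. Let $\theta_j=O(\epsilon)$ be the angle between $w_j$ and $v_{i(j)}$. Define

$$z_j=u_j-v_{i(j)},\qquad\hat g_i=\sum_{j\in I_i}g_j,\qquad B=\sum_ja_jz_jz_j^\top,$$

$$\mathcal N=\sum_i|\hat g_i|^2+\sum_j\theta_j^3+\|B\|_F^2.$$

### B.1 The Main Estimate

**Lemma 3.** *We have $\langle\Psi,G\rangle\ge c\,\mathcal N$ and $\Phi\le C\mathcal N$.*

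*Proof.* A dot denotes the derivative at $W$ in the direction $G$, so $\dot\Phi=\langle\Psi,G\rangle$. Write $\hat g_i=\lambda_iv_i+\hat g_i^\perp$ with $\hat g_i^\perp\perp v_i$, and let $\Theta_i=\sum_{j\in I_i}\theta_j^2$. Note that

$$\sum_i\Theta_i^2=O\Big(\sum_j\theta_j^4\Big)=O(\epsilon\mathcal N).$$

Let $R_i,\mu_i,Q_i$ be the quantities $R,\mu,Q$ for the cluster $I_i$ and the single teacher $v_i$. Applying Eq. (4) to each cluster gives

$$\Phi=\tfrac14\|Q\|_F^2+\sum_i\Big(\tfrac\pi4\mathbb ER_i^2-\tfrac12\mu_i^2-\tfrac14\|Q_i\|_F^2\Big)+\Phi_\times,\tag{8}$$

where $\Phi_\times$ collects the $\chi$-terms between different clusters.

*Terms between clusters.* Suppose $i(j)\ne i(l)$. Every inner product between a vector in $\{u_j,v_{i(j)}\}$ and a vector in $\{u_l,v_{i(l)}\}$ has absolute value at most

$$t_{jl}=|z_j\cdot v_{i(l)}|+|z_l\cdot v_{i(j)}|+|z_j\cdot z_l|.$$

The vector $g_j$ is a bounded combination of $u_j$ and $v_{i(j)}$. Since $\chi(t),f_2(t)=O(t^4)$ and $f_1(t)=O(|t|^3)$,

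$$|\Phi_\times|+|\dot\Phi_\times|\le C\sum_{j,l}t_{jl}^4\le C\sum_j\theta_j^4+C\epsilon^4\|B\|_F^2=O(\epsilon\mathcal N).$$

*Single clusters.* Let $A_j$ be the event that $w_j\cdot x$ and $v_{i(j)}\cdot x$ have opposite signs. Then

$$R_i=\operatorname{sgn}(v_i\cdot x)\,\hat g_i\cdot x+\Delta_i,\qquad\dot R_i=R_i+\Delta_i',$$

where

$$\Delta_i=2\sum_{j\in I_i}|w_j\cdot x|1_{A_j}\ge0,\qquad\Delta_i'=2\sum_{j\in I_i}\alpha_j|v_i\cdot x|1_{A_j}\ge0.$$

The event $A_j$ is a double wedge of angle $\theta_j$ in the plane of $w_j$ and $v_i$. Polar coordinates in this plane give

$$\mathbb E[(u_j\cdot x)^21_{A_j}]=\frac2\pi\int_0^{\theta_j}\sin^2t\,dt,$$

which is of order $\theta_j^3$. On $A_j$, both $|u_j\cdot x|$ and $|v_i\cdot x|$ are at most $\theta_j$ times the polar radius. Hence $\mathbb E[|\hat g_i\cdot x|(\Delta_i+\Delta_i')]\le C|\hat g_i|\Theta_i$. Discarding nonnegative products, we obtain

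$$\mathbb E[R_i\dot R_i]\ge|\hat g_i|^2+c\sum_{j\in I_i}\theta_j^3-C|\hat g_i|\Theta_i.$$

We also have $\mathbb ER_i^2\le C(|\hat g_i|^2+\sum_{j\in I_i}\theta_j^3)$. Both $\mu_i$ and $\dot\mu_i$ equal $\lambda_i+O(\Theta_i)$.

*The matrices $Q_i$.* Expanding $u_j=v_i+z_j$ and differentiating $ww^\top/|w|$ give the exact identities

$$Q_i=v_i\hat g_i^\top+\hat g_iv_i^\top-\mu_iv_iv_i^\top+\sum_{j\in I_i}a_jz_jz_j^\top,$$

$$\dot Q_i=Q_i+\sum_{j\in I_i}\alpha_j\big(z_jz_j^\top-\tfrac12|z_j|^2u_ju_j^\top\big).$$

Let $Y_i=\lambda_iv_iv_i^\top+v_i(\hat g_i^\perp)^\top+\hat g_i^\perp v_i^\top$ and $Y=\sum_iY_i$. In Frobenius norm, both $Q_i$ and $\dot Q_i$ equal $Y_i+O(\Theta_i)$, and

$$Q=Y+B+O(\sqrt{\epsilon\mathcal N}),\qquad\dot Q=Y+2B+O(\sqrt{\epsilon\mathcal N}).$$

For the last two estimates we used $\alpha_j=a_j+O(\epsilon)$ and $u_ju_j^\top\preceq2v_iv_i^\top+2z_jz_j^\top$. We also used that the matrices $v_iv_i^\top$ are orthonormal, and that $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

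*Conclusion.* Substituting into Eq. (8) gives $\Phi\le C\mathcal N$. Since $\|Y_i\|_F^2=\lambda_i^2+2|\hat g_i^\perp|^2$, differentiating Eq. (8) gives

$$\dot\Phi\ge\tfrac12\langle Y+B,Y+2B\rangle+\sum_i\Big((\beta-\tfrac12)\lambda_i^2+\beta|\hat g_i^\perp|^2\Big)+c\sum_j\theta_j^3-O(\sqrt\epsilon\,\mathcal N).$$

By completing the square,

$$\tfrac12\langle Y+B,Y+2B\rangle\ge-\tfrac1{15}\|Y\|_F^2+\tfrac1{136}\|B\|_F^2.$$

Moreover, $\|Y\|_F^2\le\sum_i(\lambda_i^2+4|\hat g_i^\perp|^2)$. Since $\beta-\frac12>\frac1{15}$ and $\beta>\frac4{15}$, we conclude that $\dot\Phi\ge c\mathcal N$ for small $\epsilon$. ∎

We record two consequences. Let $\mathcal M=|\ell|^2+\mu^2+\mathcal N$, so that $L\le C\mathcal M$. Let $e=\sum_j\alpha_j(1-\cos\theta_j)$, which is at most $C\|G\|_F^2$. Since $\langle U,G\rangle=\mu+e$,

$$\langle\nabla L,G\rangle=\tfrac\pi2|\ell|^2+\mu(\mu+e)+\langle\Psi,G\rangle\ge c\mathcal M-C\|G\|_F^4.\tag{9}$$

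Next let $\nu=e/\sum_ja_j$, so that $\langle U,G-\nu W\rangle=\mu$. Then

$$\langle\nabla L,G-\nu W\rangle=\tfrac\pi2|\ell|^2+\mu^2+\langle\Psi,G\rangle-\nu\Big(\tfrac\pi2\,\ell\cdot\sum_jw_j+\langle\Psi,W\rangle\Big).$$

We have $\sum_jw_j=\ell+\sum_iv_i$ and $\langle\Psi,W\rangle=\frac\pi2\operatorname{Cov}(R,\,R+\sum_i|v_i\cdot x|)$. By Cauchy–Schwarz, the last bracket is $O(\mathcal M+\sqrt{k\mathcal M})$. Also,

$$\nu=O(\epsilon^2),\qquad\nu\sqrt k\le C\Big(\sum_j\theta_j^4\Big)^{1/2}=O(\sqrt{\epsilon\mathcal M}).$$

So $\langle\nabla L,G-\nu W\rangle\ge c\mathcal M$ for small $\epsilon$. Since $\|\nu W\|_F=O(\sqrt{\mathcal M})$, Young's inequality gives

$$\langle\nabla L,G\rangle\ge c\mathcal M-C\|\nabla L\|_F^2.\tag{10}$$

### B.2 Proof of Thm. 1

**(a)** On $\mathcal U_{c/k}(V)$ we have $|\mu|\le c$ and $\|G\|\le c$. Eq. (3) and Lemma 1(b) give $\nabla^2L\succeq\frac14I$.

For the converse, let $W=(1-C/k)V$, so that $\mu=-C$. Let $Z$ have first row $v_2$ and all other rows zero. Then Eq. (3) is at most $\frac\pi2-C+O(1)$, where the last term is bounded independently of $C$ once $k\ge2C$. This is negative for large $C$.

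**(b)** When $n=k$ we have $\mathcal M\ge\|G\|_F^2$. On $\mathcal U_{c/\sqrt k}(V)$ we have $\|G\|_F\le c$, so Eq. (9) proves the first claim.

For the converse, divide the teacher vectors into $\lfloor k/2\rfloor$ pairs and rotate each pair in its own plane by a small angle $\theta$. Then $e$ is of order $k\theta^2$. Multiply all neurons by $1-e/(2k)$, so that $\mu=-e/2$ and $\|G\|\le2\theta$. By Lemma 1(a) and the identity in Eq. (9),

$$\langle\nabla L,G\rangle\le Ck\theta^2-e^2/4.$$

This is negative when $\theta$ is a large constant multiple of $1/\sqrt k$.

**(c)** Eq. (10) gives $c\mathcal M\le\sqrt{\mathcal M}\,\|\nabla L\|_F+C\|\nabla L\|_F^2$. Hence $\|\nabla L\|_F^2\ge c\mathcal M\ge c'L$. ∎

### B.3 Proof of Thm. 2

At a critical point, Eq. (10) forces $\mathcal M=0$, and hence $L=0$. ∎

## C Proof of Thm. 3

### C.1 The Planar System

**Lemma 4.** *There is $y_0\in\mathbb R^2$ such that the solution of Eq. (6) starting at $(v,y_0)$ exists for all $t\ge0$, never has $w=0$, and converges to $(-v,\zeta)$.*

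*Proof.* Write $w=a(-\sin\theta,\cos\theta)$ and $y=r(\cos\phi,\sin\phi)$. Put

$$\omega=\phi-\theta,\qquad\kappa=u\cdot y=r\sin\omega,\qquad s=r\cos\omega,\qquad q(\theta)=f_1(\sin\theta)\cos\theta.$$

On $[0,\pi/2]$ we have $0\le q\le(\pi/2-\theta)\theta^3/6<1/9$. By symmetry, $|q|<1/9$ everywhere. Eq. (6) is the gradient flow of

$$\mathcal E=\tfrac\beta2|y-\zeta|^2+\tfrac14(r^2-1)^2+\tfrac a2(\kappa^2-1)-a\chi(\sin\theta)+\tfrac\beta2a^2.$$

In these coordinates it reads

$$\begin{aligned}\dot a&=\tfrac12(1-\kappa^2)+\chi(\sin\theta)-\beta a,& a\dot\theta&=\kappa s+q(\theta),\\ \dot r&=\beta\sin\phi-r(r^2+\beta-1+a\sin^2\omega),&\dot\phi&=\tfrac\beta r\cos\phi-a\sin\omega\cos\omega.\end{aligned}$$

These equations imply

$$\dot\kappa=\beta\cos\theta-\kappa(r^2+\beta-1+a)-\frac sa(\kappa s+q).\tag{11}$$

We use three facts.

1. The conditions $a\le1$ and $r\le1$ are each preserved, and $\dot r\le0$ whenever $r\ge1$. All trajectories below have $a\le1$.
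2. While $r\ge2$, we have $|\dot\phi|\le1$ and $1\le\frac d{dt}r^{-2}\le4$.
3. While $r\ge1$, the condition "$|\kappa|\le\frac12$ and $s>0$" is preserved, and it implies $\dot a\ge\frac38-\beta a$.

The first two follow directly from the equations. For the third, at $|\kappa|=\frac12$ we have $s\ge\sqrt3/2$, so $s(s/2-1/9)\ge\frac14$. Eq. (11) then gives

$$\tfrac d{dt}|\kappa|\le\tfrac\beta2-\tfrac a2-\tfrac1{4a}<0.$$

The point $(-v,\zeta)$ has $a=r=1$ and $\theta=\phi=\pi/2$. The vector field is $C^1$ near it, and its linearization has eigenvalues $-\beta$ and $-\beta-2$. Its basin of attraction is therefore open. For $\gamma\ge0$, define the compact set

$$K_\gamma=\{r=2,\quad0.01\le a\le1,\quad|\kappa|\le\tfrac12,\quad-3\gamma\le\theta,\phi\le1\}.$$

**Step 1: $K_\gamma$ lies in the basin for small $\gamma$.** By compactness it suffices to treat $K_0$.

Start at a point of $K_0$. If $\phi=0$, then $\dot\phi>0$. If $\theta=0<\phi$, then $\dot\theta>0$. If $\theta=\phi=0$, then $\dot\theta=0$ and $\ddot\theta>0$. So after a short time, $(\theta,\phi)$ lies in a square $[\gamma',\pi/2]^2$ with $\gamma'>0$.

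This square is invariant. On its lower edges $\theta=\gamma'$ and $\phi=\gamma'$, we have $\dot\theta>0$ and $\dot\phi>0$ respectively. On its upper edges $\theta=\pi/2$ and $\phi=\pi/2$, we have $\dot\theta\le0$ and $\dot\phi\le0$ respectively.

Facts 1 and 3 give $|\kappa|\le1$ at all times. Thus

$$\dot a\ge\chi(\sin\gamma')-\beta a,\qquad\dot r\ge\beta\sin\gamma'-r(r^2+\beta).$$

So the trajectory stays in a compact set on which $a,r>0$. Since it is a gradient flow, all its limit points are stationary. At such a point,

$$0=r^2\dot\phi+a^2\dot\theta=\beta r\cos\phi+aq(\theta).$$

Both terms are nonnegative in the square, which forces $\theta=\phi=\pi/2$. Then $\dot a=\beta(1-a)$ and $\dot r=(1-r)(\beta+r+r^2)$ force $a=r=1$.

**Step 2: reaching $K_\gamma$ from $w=v$.** Fix a sufficiently small $\gamma>0$. Start at

$$a=1,\qquad\theta=-\pi/2,\qquad r=N,\qquad\phi=-\gamma,$$

where $N$ is large in terms of $\gamma$. For $t\le\gamma^3$, Fact 2 gives $t\le r^{-2}\le5\gamma^3$.

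In the derivative of $a^2\cos\omega$, the terms of order $r^2$ cancel:

$$\tfrac d{dt}(a^2\cos\omega)=2a\cos\omega\,\big(\tfrac12+\chi(\sin\theta)-\beta a\big)-a^2\dot\phi\sin\omega+aq\sin\omega.$$

The right-hand side is at most $3$ in absolute value, and initially $a^2\cos\omega=\sin\gamma$. Hence for $t\le\gamma^3$,

$$a^2\ge\gamma/2,\qquad s\ge\gamma r/2\ge1.$$

As long as $\kappa\ge\frac12$ in this time interval, we have $\kappa s+q\ge\kappa s/2$. Eq. (11) and the equation for $r$ then give

$$\dot\kappa/\kappa\le2-(1+\gamma^2/8)r^2,\qquad\dot r/r\ge-1-r^2.$$

So $\log(\kappa r^{-1-\gamma^2/8})$ grows at rate at most $4$. If $\kappa\ge\frac12$ held on the whole interval, we would get

$$\kappa(\gamma^3)\le\exp(4)\,\gamma^{-3}N^{-\gamma^2/8},$$

which is a contradiction for large $N$. Hence $\kappa=\frac12$ at some first time $t_1\le\gamma^3$. At that time $|\phi+\gamma|\le\gamma^3$ and $0<\omega=O(\gamma^{3/2})$, so $\min(\theta,\phi)\ge-2\gamma$.

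Let $t_2$ be the time at which $r=2$. Fact 2 gives $t_1+\frac1{20}\le t_2\le\frac14$. By Facts 2 and 3, throughout $[t_1,t_2]$,

$$|\kappa|\le\tfrac12,\qquad|\omega|\le\arcsin\tfrac14,\qquad|\theta|,|\phi|\le1,\qquad a\ge\sqrt{\gamma/2}.$$

Fact 3 also gives $a(t_2)\ge0.01$.

When $\phi\le\theta$, we have $\dot\phi\ge0$. When $\theta\le\phi$, we have $\dot\theta\ge-|\theta|^3/(6a)$. Thus, while $\min(\theta,\phi)$ lies in $[-3\gamma,0]$, it decreases at rate at most $O(\gamma^{5/2})$. It cannot reach $-3\gamma$ by time $t_2$. The state at time $t_2$ therefore lies in $K_\gamma$. ∎

From now on, fix this trajectory and denote it by $z(t)=(w(t),y(t))$. Write Eq. (6) as $\dot z=-\Gamma(z)$. The trajectory is bounded and stays away from $w=0$. Constants that depend only on it are absolute.

### C.2 Embedding the Planar System

Let $b$ be the largest even integer with $p(b+1)\le k$, and let $h=b^{-1/2}$. Then $\sqrt{p/k}\le h\le C\sqrt{p/k}$. By taking $c$ small in Thm. 3, we may assume that $h$ is as small as needed, and hence that $k$ is large.

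Assign to each $j\in J$ a set $H_j\subseteq[k]\setminus J$ of $b$ helpers, with these sets disjoint. Choose signs $\sigma_i$ that sum to zero on each $H_j$. Let $\iota_j:\mathbb R^2\to\mathbb R^d$ be the linear isometry with

$$\iota_jv=v_j,\qquad\iota_j\zeta=h\sum_{i\in H_j}\sigma_iv_i.$$

For $z=(w,y)$, let $\mathcal Tz$ be the matrix whose row $j\in J$ is $\iota_jw$, whose row $i\in H_j$ is $h\sigma_i\iota_jy$, and whose other rows vanish. The blocks lie in orthogonal subspaces and the signs are balanced, so

$$\|\mathcal Tz\|\le|z|,\qquad\|\mathcal Tz\|_F=\sqrt p\,|z|,\qquad\|P\mathcal Tz\|\le h|z|.\tag{12}$$

Define $X(z)=V+\mathcal T(z-(v,\zeta))$. Then $X(-v,\zeta)=S$. We take $W^\circ=X(v,y_0)$, which lies in $\mathcal U_{Ch}(V)$ and agrees with $V$ on $J$.

**Lemma 5.** *There is an absolute $M$ such that, for every $z$ on the trajectory, $X(z)\in\mathcal D_M$ and $\|\Psi(X(z))-\mathcal T\Gamma(z)\|\le Ch$.*

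*Proof.* The first claim follows from Eq. (12), the lower bound on $|w|$, and the smallness of $h$.

Orthogonal blocks do not interact in Eq. (5), and the unused neurons have $\Psi_i=0$. It therefore suffices to bound the Frobenius error in one block by $O(h)$. We omit $\iota_j$ and extend $Q_0$ by zero outside the plane.

The helpers $w_i=v_i+h\sigma_i(y-\zeta)$ all have the same norm, which is $1+O(h^2)$. They satisfy

$$\sum_iw_iw_i^\top=\sum_iv_iv_i^\top+yy^\top-\zeta\zeta^\top.$$

Hence $\|Q-Q_0\|=O(h^2)$ on the block.

Recall that $\psi=O(|t|^3)$. The vectors $w,v$ have inner products $O(h)$ with each helper and each helper's target. So the row of $\Psi$ belonging to $w$ equals the first component of $\Gamma(z)$, up to an error $O(h^2+bh^3)=O(h)$.

The projection of a helper $w_i$ onto the plane is $h\sigma_iy$. Thus

$$Qu_i=h\sigma_iQ_0y+O(h^2),\qquad u_i^\top Qu_i=O(h^2).$$

The inner products of $w_i$ with the other helpers and their targets are $O(h^2)$. So its $\psi$-terms with all neurons other than $w_i,v_i$ total $O(h^3+bh^6)$. By Eq. (7),

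$$\psi(w_i,w_i)-\psi(w_i,v_i)=\beta h\sigma_i(y-\zeta)+O(h^2).$$

Altogether, $\Psi_i=h\sigma_i\big(Q_0y+\beta(y-\zeta)\big)+O(h^2)$. The $b$ helpers contribute a Frobenius error $O(\sqrt b\,h^2)=O(h)$. ∎

### C.3 The Fast Variables

Let $\xi=|\ell|+|\mu|$. A superscript $+$ denotes the value after one gradient step.

**Lemma 6.** *If $W\in\mathcal D_M$, $k\ge C_M$ and $\xi\le c_Mk$, then*

$$\xi^+\le(1-k\tau/6)\,\xi+\tau|\langle U,\Psi\rangle|+C_M\tau\sqrt k.$$

*Proof.* The rows of $\nabla L$ have norm $O(\xi+1)$. For any vector $g$,

$$0\le|w-g|-|w|+\bar w\cdot g\le|g|^2/(2|w|).$$

Eq. (2) therefore gives

$$\begin{aligned}\ell^+&=(1-\tfrac\pi2k\tau)\ell-\tau\mu U^\top\mathbf 1-\tau\Psi^\top\mathbf 1,\\ \mu^+&=(1-k\tau)\mu-\tfrac\pi2\tau\,\ell\cdot U^\top\mathbf 1-\tau\langle U,\Psi\rangle+O\big(\tau^2k(\xi^2+1)\big).\end{aligned}$$

Since $k\tau\le7/(2\pi)$, both leading factors have absolute value at most $1-k\tau/5$. The vectors $U^\top\mathbf 1$ and $\Psi^\top\mathbf 1$ have norm $O(\sqrt k)$. The remaining terms involving $\xi$ are $O(\tau\sqrt k\,\xi+\tau^2k\xi^2)$, which is at most $k\tau\xi/30$ under the hypotheses. ∎

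### C.4 Capture by a Non-global Minimum

**Lemma 7.** *There is an absolute $\delta>0$ with the following property. If $h\le\delta^2$, $\|W-S\|\le\delta/10$ and $\xi\le\delta^2$, then gradient descent from $W$ converges to a point $W^\dagger$ as in Thm. 3.*

*Proof.* Put $G=W-S$ and $\lambda_i=g_i\cdot s_i$, and note that

$$G^\top\mathbf 1=\ell+2\sum_{j\in J}v_j.\tag{13}$$

We choose a large absolute $K\ge1$, and then a small $\delta$. We claim that gradient descent preserves the conditions

$$\xi\le K\delta^2,\qquad\max_i|\lambda_i|\le\delta/10,\qquad\|(I-P)G\|\le\delta/2.\tag{14}$$

They hold initially. Together with Eq. (13), they imply $\|PG\|\le(K+2)\delta^2$. So $\|G\|\le\delta$, and Lemma 1(b) applies.

That lemma gives $u_i\cdot\Psi_i=\beta\lambda_i+O(\delta^2)$. Also $a_i=1+\lambda_i+O(\delta^2)$. Since $k\ge\delta^{-4}$ and $|\mu|\le1$,

$$\langle U,\Psi\rangle=\beta\mu+O(k\delta^2)=O(k\delta^2),$$

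with a constant independent of $K$. Lemma 6 now preserves the first condition if $K$ is large.

The second condition is preserved because $\lambda_i^+=(1-\beta\tau)\lambda_i+O(K\tau\delta^2)$.

For the third, $I-P$ annihilates $\mathbf 1\ell^\top$. Hence

$$\|(I-P)G^+\|\le(1-\tfrac\pi2\tau)\frac\delta2+\tau\Big(\frac\delta2+\frac\delta5+O(K\delta^2)\Big)\le\frac\delta2,$$

where we used $\pi/4>7/10$. This proves the claim.

Both $\mu$ and $\|W-S\|$ are convex in $W$, so Lemma 2 applies to every step. Thus $\nabla L(W_t)\to0$. On the compact set (14), Eq. (3) and Lemma 1(b) give $\nabla^2L\succeq\frac14I$. Every limit point is therefore an isolated critical point and a local minimum. The steps tend to zero, so the set of limit points is connected and consists of a single point $W^\dagger$.

It remains to locate $W^\dagger$. There we have $\langle U,G\rangle=\mu+O(\|G\|_F^2)$ and $\langle\Psi,G\rangle\ge\frac12\|G\|_F^2$. So $\langle\nabla L,G\rangle=0$ and Eq. (13) imply

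$$\mu^2+\tfrac14\|G\|_F^2\le\pi\sqrt p\,|\ell|.$$

Summing the rows of $\nabla L=0$ gives $|\ell|\le C(|\mu|+\|G\|_F)/\sqrt k$. Hence $|\ell|$, $|\mu|$ and $\|G\|_F$ are all $O(\sqrt{p/k})$, and $L=O(p/k)$.

Conversely, Lemma 1(b) gives $L\ge\frac\pi4|\ell|^2+\frac14\|G\|_F^2$, while Eq. (13) gives $2\sqrt p\le|\ell|+\sqrt k\,\|G\|_F$. Thus $L\ge cp/k$. ∎

### C.5 Completing the Proof

Take $\delta$ from Lemma 7. Fix an absolute $T\ge1$ such that $|z(t)-(-v,\zeta)|\le\delta/20$ for all $t\ge T$. Suppose $\|W_0-W^\circ\|\le\rho$, where $\rho$ is a small constant to be chosen. For integers $t\ge0$, define

$$X_t=X(z(t\tau)),\qquad E_t=W_t-X_t+P(X_t-V),\qquad\varepsilon_t=\rho+h+\max_{t'\le t}\|E_{t'}\|.$$

By Eq. (12), $\|W_t-X_t\|\le C\varepsilon_t$ and $\varepsilon_0\le C(\rho+h)$. Each row of $W_0-V$ has norm $O(\rho+h)$, so $\xi_0\le Ck(\rho+h)$.

We argue by induction for as long as $\varepsilon_t$ stays below a small absolute constant, which ensures $W_t\in\mathcal D_{2M}$. Lemmas 1(a) and 5 give

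$$\|\Psi(W_t)-\mathcal T\Gamma(z(t\tau))\|\le C\varepsilon_t.\tag{15}$$

With Eq. (12), this implies

$$|\langle U_t,\Psi(W_t)\rangle|\le C\sqrt{kp}+Ck\varepsilon_t\le Ck\varepsilon_t.$$

Since $\sqrt k\le kh$, Lemma 6 yields

$$\xi_t\le(1-k\tau/6)^t\xi_0+C\varepsilon_t.\tag{16}$$

This bound also maintains the hypothesis of Lemma 6 from one step to the next.

The definition of $E_t$ gives $\mathbf 1\ell_t^\top=kP(W_t-V)=kPE_t$. In the spectral norm we also have

$$X_{t+1}-X_t=-\tau\mathcal T\Gamma(z(t\tau))+O(\tau^2),\qquad P(X_{t+1}-X_t)=O(\tau h).$$

Since $\tau\le h$, combining these with Eqs. (2) and (15) gives

$$E_{t+1}=(I-\tfrac\pi2k\tau P)E_t-\tau\mu_tU_t+O(\tau\varepsilon_t).$$

The matrix $I-\frac\pi2k\tau P$ has norm at most one. Summing over time and using Eq. (16),

$$\varepsilon_{t+1}\le C(\rho+h)+C\tau\sum_{t'\le t}\varepsilon_{t'}.$$

By the discrete Grönwall inequality, $\varepsilon_t\le C\exp(CT)(\rho+h)$ for all $t\le t_*=\lceil T/\tau\rceil$. For small $\rho$ and $h$, this closes the induction.

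Since $T$ is absolute and $k\exp(-kT/6)$ is bounded, at time $t_*$ we obtain

$$\|W_{t_*}-S\|\le\delta/20+C(\rho+h),\qquad\xi_{t_*}\le C(\rho+h).$$

Once $\rho$ and $h$ are below a suitable absolute constant, Lemma 7 applies to $W_{t_*}$. This proves Thm. 3. ∎

## D Proofs from Sec. 4.2

### D.1 Proof of Thm. 4

Constants may depend on $m$. Write $G_t=W_t-\tilde W$ and $L_t=L(W_t)$. We first prove a stability statement: for every sufficiently small $\rho$, if $\|G_0\|_F\le c\rho$, then $\|G_t\|_F\le\rho$ for all $t$.

A small Frobenius ball around $\tilde W$ lies in $\mathcal D_{2m}$ and in the neighborhood used in Appendix B. In this ball, $|\ell|,|\mu|\le\sqrt n\,\|G\|_F$. Eq. (2) and the Hessian bound in Lemma 1(a) give

$$\tau\|\nabla L\|_F\le C\|G\|_F,\qquad\tau L\le C\|G\|_F^2.$$

Suppose $\|G_t\|_F\le\rho$ for all $t\le T$. Each of these steps stays within distance $C\rho$ of $\tilde W$, so Lemma 2 applies. Thus $L_t$ is nonincreasing, and for every $t'\le T$,

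$$\tau\sum_{t=t'}^T\|\nabla L_t\|_F^2\le10L_{t'}.\tag{17}$$

Let $C'$ be a large constant. While $L_t\ge C'\rho^4$, Eq. (9) gives $\langle\nabla L_t,G_t\rangle\ge cL_t$. From the first time that $L_t<C'\rho^4$, we use Eq. (10) instead. By Eq. (17), its error terms, multiplied by $\tau$, sum to $O(\rho^4)$.

Now sum the identity

$$\|G_{t+1}\|_F^2=\|G_t\|_F^2-2\tau\langle\nabla L_t,G_t\rangle+\tau^2\|\nabla L_t\|_F^2$$

over $t\le T$. For small $\rho$ and $\|G_0\|_F\le c\rho$, this gives

$$\|G_{T+1}\|_F^2+c\tau\sum_{t\le T}L_t\le\|G_0\|_F^2+10\tau L_0+C\rho^4\le\rho^2.$$

Stability follows by induction. Since $L_t$ is nonincreasing, the same inequality gives $L_t\le C/(\tau t)$.

Any limit point of the iterates is therefore a $2m$-regular global minimum. Applying the stability statement at that point, with arbitrarily small $\rho$, shows that the whole sequence converges to it. ∎

### D.2 Proof of Corollary 1

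On $\mathcal U_\epsilon(\tilde W)$ we have $\|W-\tilde W\|_F\le\epsilon\sqrt{mk}$. The lower bound therefore follows from Thm. 4.

For the upper bound, take $W^\circ$ from Thm. 3 with $p=1$, and replace each $w_i^\circ$ by $m$ copies of $w_i^\circ/m$. The resulting point lies in $\mathcal U_{C/(m\sqrt k)}(\tilde W)$.

This replacement preserves the function computed by the network. The gradient with respect to each copy equals the gradient with respect to the original neuron. Hence the copies remain equal, and their sums follow gradient descent at width $k$ with step size $m\eta\le7/k$. By Thm. 3, the loss converges to a positive value. ∎
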